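\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\g}{\gamma}
\DeclareMathOperator{\BER}{BER}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{pf}{\par\noindent{\bf Proof:} }{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{A Short Derivation of the Distribution of the Domination Number\\
of an Interval Catch Digraph Family}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf short title:} A Short Derivation for the Domination Number of an ICD Family

\begin{abstract}
\noindent
We study the parameterized interval catch digraph (PICD) on a random sample from an interval.
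Its domination number is 1 or 2. For uniform data, Ceyhan found the exact distribution for all values of
the expansion and centrality parameters by an analysis of fourteen parameter ranges.
We give a one-page proof of this result.
Inclusion--exclusion on the two vertices next to the center leaves one integral over a rectangle,
and the answer is a formula with two cases.
The asymptotic distribution, including its jumps, can be read off the formula.
For non-uniform data we identify the limit as the probability of winning a race,
which requires neither asymptotic expansions nor a differentiable density.
\end{abstract}

\noindent
{\it Keywords:} class cover catch digraph; domination number; exact distribution;
inclusion--exclusion; proximity catch digraph

\section{Introduction}
\label{sec:intro}
In an interval catch digraph (ICD), each vertex is a point of the real line that carries an interval,
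and it sends an arc to every other vertex in that interval.
Random ICDs arise in statistical classification.
There the vertices are the observations from one class, the intervals avoid the observations from another class,
and the domination number is the least number of these intervals needed to cover the first class.

\cite{priebe:2001} introduced one such model, the class cover catch digraph (CCCD),
and found the exact distribution of its domination number for uniform data.
\cite{ceyhan:2008} treated non-uniform data.
The \emph{parameterized ICD} (PICD) has an expansion parameter $r$ and a centrality parameter $c$,
and it is the CCCD when $(r,c)=(2,1/2)$.
Its domination number was studied in the technical report \cite{ceyhan:2010} and then in \cite{ceyhan:2020},
where it serves as a statistic for testing uniformity.
The main theorem of the latter article (Theorem 3.3 there, called Main Result 1)
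gives the exact distribution for uniform data, for every $r$, $c$ and sample size.
Its Main Results 2--4 are limit laws.

The derivations in \cite{ceyhan:2010,ceyhan:2020} are the only ones we know for general $(r,c)$.
They fix the sample minimum and maximum and ask whether the sample meets the $\Gamma_1$-region,
the set of locations from which one vertex would dominate all the others.
This region takes four forms.
In \cite{ceyhan:2020}, twelve probabilities are evaluated by double integration
and then assembled over fourteen parameter ranges.

We fix instead the two vertices next to the center.
They were already used to show that the domination number is at most 2
(see the proof of Lemma 2.3 in \cite{ceyhan:2020}; for CCCDs the bound is due to \cite{priebe:2001}).
Here they become the variables of integration.
The domain is then always a rectangle, and the integrand is a signed sum of four copies of one function.
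Two of the copies are mirror images and one is integrated at sight, so two short calculations remain.
Our proofs use no result from the articles above.

Section \ref{sec:family} contains the definitions.
The main theorem and its limit are proved in Section \ref{sec:uniform}.
Sections \ref{sec:nonuniform} and \ref{sec:multiple} treat non-uniform data and multiple intervals,
and Section \ref{sec:disc} concludes.
The Supplementary Materials match our formula with the expressions of \cite{ceyhan:2020},
three of which contain misprints. No proof depends on that comparison.

\section{The Parameterized Interval Catch Digraph Family}
\label{sec:family}
Let $r\ge 1$ and $c\in[0,1]$.
A given set $\Y_m$ of $m$ distinct points cuts $\mathbb R$ into $m-1$ bounded \emph{middle intervals}
and two \emph{end intervals}.
Identify a middle interval with $(0,1)$ by the increasing affine map.
In this coordinate the \emph{proximity region} of a point $x$ of the interval is
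\begin{equation}
\label{eqn:N}
N(x)=
\begin{cases}
\bigl(0,\min(1,rx)\bigr) & \text{if } x<c,\\
\bigl(\max(0,1-r(1-x)),1\bigr) & \text{if } x>c.
\end{cases}
\end{equation}
For $x$ in an end interval with finite end point $y$, the region $N(x)$ is the open interval between $y$ and $y+r(x-y)$.

Let $\X_n=\{X_1,\ldots,X_n\}$ be an iid sample from a continuous distribution $F$.
Ties, and sample points at centers or in $\Y_m$, have probability zero and are ignored.
The PICD is the digraph on $\X_n$ with an arc from $X_i$ to $X_j$ whenever $X_j\in N(X_i)$.

\subsection{Domination Number of PICDs}
A vertex \emph{dominates} itself and the vertices in its proximity region.
It is a \emph{dominating vertex} if it dominates every vertex.
The \emph{domination number} $\g_{n,m}(F,r,c)$ is the least number of vertices that together dominate $\X_n$.
No arc joins two different intervals, so $\g_{n,m}$ is the sum of the domination numbers of the intervals.

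In a middle interval, let $X^-$ be the largest vertex below $c$ and $X^+$ the smallest vertex above $c$, when they exist.

\begin{lemma}
\label{lem:two}
The digraph on an occupied end interval has domination number 1.
The digraph on an occupied middle interval has domination number 1 or 2,
and the value is 2 iff $X^-$ and $X^+$ both exist and neither is a dominating vertex of it.
\end{lemma}

\begin{pf}
For $x<c$ the region $N(x)$ contains $(0,x)$ and grows with $x$.
So $X^-$ dominates everything that is dominated by a vertex below $c$, including those vertices themselves.
The same holds for $X^+$ above $c$, and for the vertex farthest from $\Y_m$ in an end interval.
\end{pf}

In particular, an occupied middle interval has domination number 1 if it holds only one vertex or if $c\in\{0,1\}$.
In Sections \ref{sec:uniform} and \ref{sec:nonuniform} we take $\Y_2=\{y_1,y_2\}$ and $F$ concentrated on $(y_1,y_2)$.
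By the affine identification we may assume $(y_1,y_2)=(0,1)$.
Lemma \ref{lem:two} shows that $\g_{n,2}(F,r,c)-1$ has the Bernoulli distribution $\BER(p_n(F,r,c))$, where
$$p_n(F,r,c):=P\bigl(\g_{n,2}(F,r,c)=2\bigr).$$
For the uniform distribution $\U$ we write this probability as $p_u(r,c,n)$.

\section{The Distribution of the Domination Number for Uniform Data in One Interval}
\label{sec:uniform}
The reflection $x\mapsto 1-x$ gives $p_u(r,c,n)=p_u(r,1-c,n)$, and we have seen that $p_u(r,0,n)=0$.
So it is enough to consider $c\in(0,1/2]$.

\subsection{Exact Distribution of $\g_{n,2}(\U,r,c)$}
Put
$$
a=\min(c,1/r),\qquad b=\min(1-c,1/r),\qquad
\alpha=(r+1)a-1,\qquad \beta=(r+1)b-1,\qquad \kappa=\frac{r-1}{r^2},
$$
and, with the convention $0^0=1$,
$$
\psi(t)=
\begin{cases}
(1-1/r)^{n-1}\,t^n & \text{if } t\ge 0,\\
(1-r)^{n-1}\,t^n & \text{if } t<0.
\end{cases}
$$

\begin{theorem}
\label{thm:exact}
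\textbf{(Main Result 1)}
Let $n\ge1$, $r\ge 1$ and $c\in(0,1/2]$.
Then $\g_{n,2}(\U,r,c)-1\sim\BER(p_u(r,c,n))$, where for $c\ge\kappa$
\begin{multline}
\label{eqn:main}
p_u(r,c,n)=(a+b)^n-\frac{(\alpha+b)^n+(a+\beta)^n}{r+1}+\frac{(\alpha+\beta)^n}{(r+1)^2}\\
-\frac{r}{r+1}\left[\left(\frac{1-a}{r}\right)^n+\left(\frac{1-b}{r}\right)^n\right]
-\frac{\psi(\alpha)+\psi(\beta)}{(r+1)^2},
\end{multline}
and for $c<\kappa$
\begin{equation}
\label{eqn:small}
p_u(r,c,n)=\frac{r}{r+1}\left[\left(c+\frac1r\right)^n-\left(\frac{1-c}{r}\right)^n\right]-c^n.
\end{equation}
\end{theorem}

\begin{pf}
Both expressions vanish for $n=1$, as they should, so let $n\ge2$.

\smallskip
\noindent\emph{Inclusion--exclusion.}
Write $X^-=x$ and $X^+=1-y$.
If $x\ge 1/r$ then $X^-$ is dominating, and if $y\ge 1/r$ then $X^+$ is.
So only the rectangle $0<x<a$, $0<y<b$ contributes to $p_u$.
On it the two proximity regions are $(0,rx)$ and $(1-ry,1)$. Put
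$$u=rx+y-1,\qquad v=x+ry-1.$$
There are $n(n-1)$ choices for the indices of $X^-$ and $X^+$.
The other $n-2$ points must lie in $(0,x)\cup(1-y,1)$, a set of length $x+y$. Moreover,
\begin{itemize}
\item $X^-$ is dominating iff $u>0$ and the other points lie in $(0,x)\cup(1-y,rx)$, of length $x+u$;
\item $X^+$ is dominating iff $v>0$ and they lie in $(1-ry,x)\cup(1-y,1)$, of length $v+y$;
\item both are dominating iff $u,v>0$ and they lie in $(1-ry,x)\cup(1-y,rx)$, of length $v+u$.
\end{itemize}
With $h(s,t)=n(n-1)(s+t)^{n-2}\,\I(s>0,\,t>0)$, where $\I$ is the indicator function,
Lemma \ref{lem:two} therefore gives
\begin{equation}
\label{eqn:IE}
p_u(r,c,n)=\int_0^a\!\!\int_0^b\bigl[h(x,y)-h(x,u)-h(v,y)+h(v,u)\bigr]\,dy\,dx=:K_0-K_1-K_2+K_3.
\end{equation}

Both $u$ and $v$ are largest at the corner $(a,b)$, where $u+1=\min(rc,1)+\min(1-c,1/r)$.
Of the four possible sums, only $rc+1/r$ can be less than 1.
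So $u\ge0$ at the corner iff $c\ge\kappa$.
Likewise $v\ge 0$ at the corner iff $1-c\ge\kappa$, which always holds because $\kappa\le1/4$.
Hence $K_1=K_3=0$ if $c<\kappa$, and we assume $c\ge\kappa$ when evaluating these two terms.

\smallskip
\noindent\emph{The first three terms.}
Clearly $K_0=(a+b)^n-a^n-b^n$.
In $K_1$ the variable $y$ runs from $1-rx$ to $b$, so
$$
K_1=n\int_{(1-b)/r}^{a}\Bigl[\bigl((r+1)x+b-1\bigr)^{n-1}-x^{n-1}\Bigr]dx
=\frac{(\alpha+b)^n}{r+1}+\frac{r}{r+1}\left(\frac{1-b}{r}\right)^n-a^n.
$$
Exchanging $(a,\alpha)$ with $(b,\beta)$ gives $K_2$.

\smallskip
\noindent\emph{The last term.}
Here the constraints $x,y>0$ are redundant, since they follow from $u,v>0$ and $x,y<1$.
Substitute $s=(r+1)x-1$ and $t=(r+1)y-1$, so that
$$u=\frac{rs+t}{r+1},\qquad v=\frac{s+rt}{r+1},\qquad u+v=s+t.$$
The condition $u,v>0$ becomes $t>\varphi(s):=\max(-rs,-s/r)$.
The function $\varphi$ is a decreasing involution, and $\varphi(\beta)\le\alpha$ because $u,v\ge0$ at the corner.
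So the region of integration is $\varphi(\beta)<s<\alpha$, $\varphi(s)<t<\beta$.
By definition $\psi(s)=s\,(s+\varphi(s))^{n-1}$ and $\psi'(s)=n\,(s+\varphi(s))^{n-1}$. Therefore
$$
(r+1)^2K_3=n\int_{\varphi(\beta)}^{\alpha}\Bigl[(s+\beta)^{n-1}-(s+\varphi(s))^{n-1}\Bigr]ds
=\Bigl[(s+\beta)^n-\psi(s)\Bigr]_{\varphi(\beta)}^{\alpha}.
$$
At the lower limit $\varphi(s)=\beta$, so the last bracket equals $\beta\,(\varphi(\beta)+\beta)^{n-1}=\psi(\beta)$ there. Thus
$$(r+1)^2K_3=(\alpha+\beta)^n-\psi(\alpha)-\psi(\beta).$$

For $c\ge\kappa$, the sum $K_0-K_1-K_2+K_3$ is \eqref{eqn:main}.
For $c<\kappa$ we have $a=c$ and $b=\beta=1/r$, since $\kappa\le\min(1/r,1-1/r)$,
and $K_0-K_2$ is \eqref{eqn:small}.
\end{pf}

\noindent\textbf{Example:}
For $(r,c)=(2,1/2)$ we have $a=b=\alpha=\beta=1/2$ and $\psi(1/2)=2\cdot4^{-n}$.
Then \eqref{eqn:main} gives $4/9-(16/9)4^{-n}$, the value found by \cite{priebe:2001}. $\square$

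\subsection{Asymptotic Distribution of $\g_{n,2}(\U,r,c)$}

\begin{theorem}
\label{thm:asy}
\textbf{(Main Result 2)}
Let $c\in(0,1)$ and $r^*=1/\max(c,1-c)$. Then
$$
\lim_{n\to\infty}p_u(r,c,n)=
\begin{cases}
1 & \text{if } 1\le r<r^*,\\
r^*/(r^*+1) & \text{if } r=r^* \text{ and } c\ne1/2,\\
4/9 & \text{if } r=r^* \text{ and } c=1/2,\\
0 & \text{if } r>r^*.
\end{cases}
$$
\end{theorem}

\begin{pf}
Assume $c\le1/2$.
If $c<\kappa$, then $c+1/r<1$, so $r>r^*$ and \eqref{eqn:small} tends to 0.
Let $c\ge\kappa$.
The second line of \eqref{eqn:main} tends to 0:
for $t\in\{\alpha,\beta\}$ we have $|t|<1$, and if $t<0$ then $0\le t+\varphi(t)\le\alpha+\beta<1$.
In the first line $\alpha+\beta\ge0$ and
$$a+b\le1,\qquad \beta\le b,\qquad \alpha\le a,$$
with equality iff $r\le r^*$, $r\ge r^*$ and $r\ge1/c$, respectively.
So all four bases lie in $[0,1]$.
Keeping those equal to 1 gives the limits $1$, $\,1-\frac{1}{r+1}$, $\,1-\frac23+\frac19$ and $0$, in the order stated.
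\end{pf}

\section{Asymptotic Distribution of $\g_{n,2}(F,r,c)$}
\label{sec:nonuniform}
Let $F$ be a continuous distribution on $(0,1)$ and let $c\in(0,1)$. Define
$$
\rho_0(t)=\frac{f(t)}{f(t)+f(c+t/r)/r},\qquad
\rho_1(t)=\frac{f(1-t)}{f(1-t)+f(c-t/r)/r},\qquad
q_j=\lim_{t\downarrow0}\rho_j(t).
$$
We say that \emph{$q_0$ exists} if $F$ has a density $f$ immediately to the right of $0$ and of $c$,
the denominator of $\rho_0(t)$ is positive for small $t>0$, and the limit exists.
The convention for $q_1$ is the mirror image.
Write $p(F,r,c)=\lim_{n\to\infty}p_n(F,r,c)$.

\begin{theorem}
\label{thm:F}
\textbf{(Main Result 3)}
\begin{itemize}
\item[(i)] If $c<1/2$, $r=r^*$, $F(rc)<1$ and $q_0$ exists, then $p(F,r,c)=q_0$.
\item[(ii)] If $c>1/2$, $r=r^*$, $F(1-r(1-c))>0$ and $q_1$ exists, then $p(F,r,c)=q_1$.
\item[(iii)] If $c=1/2$, $r=2$ and both $q_0$ and $q_1$ exist, then $p(F,r,c)=q_0q_1$.
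\item[(iv)] If $(0,\varepsilon)$, $(c-\varepsilon,c)$, $(c,c+\varepsilon)$ and $(1-\varepsilon,1)$
have positive probability for every $\varepsilon>0$,
then $p(F,r,c)=1$ for $r<r^*$ and $p(F,r,c)=0$ for $r>r^*$.
\end{itemize}
\end{theorem}

\begin{pf}
Parts (i)--(iii) reduce to the standard competing risks calculation.
Let $c\le1/2$ and $r=1/(1-c)$, so that $N(c+t/r)=(t,1)$ for $0<t<1$.
Fix a small $\delta<c/2$.
For $0<t<\delta$, call a vertex at $t$ an \emph{outer} arrival at time $t$,
and a vertex at $c+t/r$ an \emph{inner} arrival at time $t$.
The arrival time of a vertex has density $f(t)+f(c+t/r)/r>0$ on $(0,\delta)$.
So some vertex arrives with probability tending to 1, and the first arrival time $\tau$ tends to 0 in probability.

If the first arrival is inner, then its region $(\tau,1)$ contains every vertex.
If it is outer, then it lies in the region of no vertex above $c$.
So \emph{no vertex above $c$ is dominating iff the first arrival is outer}.
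Given which vertices arrive and at what times, their types are independent,
and an arrival at time $t$ is outer with probability $\rho_0(t)$.
Hence the first arrival exists and is outer with probability $\E[\rho_0(\tau)]$,
where $\rho_0(\tau):=0$ if nothing arrives.
By bounded convergence this tends to $q_0$.

In (i), some vertex exceeds $rc$ with probability $1-F(rc)^n\to1$, and then no vertex below $c$ is dominating.
This proves (i), and (ii) follows by reflection.
In (iii), the vertices below $c$ are handled by the reflected race, with first arrival time $\tau'$.
The two races use disjoint subsets of $(0,1)$.
Conditioning on the participants and times of both gives
$p_n(F,r,c)=\E[\rho_0(\tau)\rho_1(\tau')]+o(1)\to q_0q_1$.

In (iv), almost surely $\min\X_n\to0$, $\max\X_n\to1$ and $X^\pm\to c$.
By Lemma \ref{lem:two}, $\g_{n,2}=2$ iff $rX^-\le\max\X_n$ and $r(1-X^+)\le1-\min\X_n$.
This eventually holds if $r<r^*$ and eventually fails if $r>r^*$.
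\end{pf}

\begin{remark}
The hypothesis in Main Result 3 of \cite{ceyhan:2020} is that $f$ has continuous right derivatives up to order $k$ at $0$ and $c$,
that those of order less than $k$ vanish, and that the denominator below is nonzero.
Then $f(z+t)=f^{(k)}(z^+)\,t^k/k!+o(t^k)$ for $z\in\{0,c\}$, so $q_0$ exists and
$$
q_0=\frac{f^{(k)}(0^+)}{f^{(k)}(0^+)+r^{-(k+1)}f^{(k)}(c^+)}.
\qquad\text{Likewise}\qquad
q_1=\frac{f^{(\ell)}(1^-)}{f^{(\ell)}(1^-)+r^{-(\ell+1)}f^{(\ell)}(c^-)}
$$
under the reflected hypothesis with order $\ell$.
These are the limits given there, and $q_0q_1$ is the limit in Theorem 5.1 of \cite{ceyhan:2008}.

Two points in the statement of \cite{ceyhan:2020} need correction.
The values 0 and 1 in part (iv) are interchanged there.
Also, the condition $F(rc)<1$ and its mirror image are not stated,
although the proof uses the stronger assumption that the sample extremes tend to 0 and 1.
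The condition cannot be dropped.
If $c=1/3$, $r=3/2$ and $F$ is uniform on $(0,2/5)$, then $q_0=3/5$,
but $rX^-\to1/2>2/5$ and so $p(F,r,c)=0$. $\square$
\end{remark}

\section{Asymptotic Distribution of $\g_{n,m}(F,r,c)$}
\label{sec:multiple}
The passage to several intervals is by conditioning on the numbers of vertices in the intervals,
as in \cite{ceyhan:2008,ceyhan:2020}; we include it for completeness.
Let $F$ be a continuous distribution on $(\omega_1,\omega_2)$ that gives positive probability to every open subinterval,
and let $\Y_m\subset(\omega_1,\omega_2)$.
Let $F_i$ be $F$ conditioned on the $i$th middle interval and rescaled to $(0,1)$.

\begin{theorem}
\label{thm:multi}
\textbf{(Main Result 4)}
\begin{itemize}
\item[(i)] Fix $\Y_m$ and suppose the limits $p(F_i,r,c)$ exist. Then, as $n\to\infty$,
$$\g_{n,m}(F,r,c)\stackrel{\mathcal L}{\to}m+1+\sum_{i=1}^{m-1}B_i,$$
with independent $B_i\sim\BER(p(F_i,r,c))$.
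For $r>r^*$ or $c\in\{0,1\}$ the limit exists and equals $m+1$; for $r<r^*$ it exists and equals $2m$.
\item[(ii)] Fix $n$, and let $\Y_m$ consist of the first $m$ terms of an iid sequence
whose distribution gives positive probability to every open subinterval of $(\omega_1,\omega_2)$.
Then almost surely $\g_{n,m}(F,r,c)=n$ for all large $m$.
\end{itemize}
\end{theorem}

\begin{pf}
(i) The number of vertices in each interval tends to infinity almost surely.
Given these numbers, the intervals carry independent samples.
By Lemma \ref{lem:two}, the conditional generating function of $\g_{n,m}$ tends to
$z^{m+1}\prod_{i=1}^{m-1}\E[z^{B_i}]$ for $z\in[0,1]$, and bounded convergence applies.
The degenerate cases follow from Lemma \ref{lem:two} and Theorem \ref{thm:F}(iv).
(ii) The sequence is almost surely dense in $(\omega_1,\omega_2)$.
So it eventually separates every two vertices, and then no vertex dominates another.
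\end{pf}

The sum in (i) has one term for each middle interval;
the upper limit $m$ printed in \cite{ceyhan:2020} should be $m-1$.

\section{Discussion and Conclusions}
\label{sec:disc}
The exact distribution for uniform data follows from the single identity \eqref{eqn:IE},
which also explains the parameter ranges of the earlier derivation.
For $c\le 1/2$, the thresholds $r=1/c$ and $r=1/(1-c)$ come from the minima that define $a$ and $b$,
and $r=(1-c)/c$ is where $\alpha$ changes sign.
None of these affects our calculation.
The thresholds $r=(1\pm\sqrt{1-4c})/(2c)$ are the solutions of $c=\kappa$, which is the one distinction we make.

The jumps in the limit are explained by the races of Section \ref{sec:nonuniform}.
For uniform data at $r=r^*$, the first arrival is outer with probability $r/(r+1)$.
One race decides the domination number when $c\ne1/2$.
Two asymptotically independent races decide it when $c=1/2$, which turns $2/3$ into $(2/3)^2$.
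We have not revisited the uniformity tests of \cite{ceyhan:2020};
Theorem \ref{thm:exact} supplies the success probability that their binomial version requires.

\section*{SUPPLEMENTARY MATERIALS}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{section}{0}
\setcounter{equation}{0}

\section{Explicit Forms of $p_u(r,c,n)$ in Theorem \ref{thm:exact}}
Section S4.1 of \cite{ceyhan:2020} uses six distinct expressions on its fourteen ranges.
We recover them by substitution, keeping their names. Let $c\in(0,1/2]$ and $d=1-c$.

The condition $c<\kappa$ means that $c<1/4$ and $r$ lies strictly between the two numbers $(1\pm\sqrt{1-4c})/(2c)$.
There \eqref{eqn:small} is the expression $p_{c,4}$.
At $c=\kappa$ we have $K_1=K_3=0$, so \eqref{eqn:main} and \eqref{eqn:small} agree.

Now let $c\ge\kappa$, and note that $\psi(1/r)=\kappa^{n-1}/r$.
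\begin{itemize}
\item For $r\ge1/c$ we have $a=b=\alpha=\beta=1/r$, and \eqref{eqn:main} becomes
$$p_u=\frac{2r}{(r+1)^2}\left[\left(\frac2r\right)^{n-1}-\kappa^{n-1}\right].$$
This is $\pi_{a,1}$.

\item For $1/d\le r<1/c$ we have $a=c$, $\alpha=cr+c-1$ and $b=\beta=1/r$, so
$$
p_u=\frac{r}{r+1}\left[\left(c+\frac1r\right)^n-\left(\frac dr\right)^n\right]
-\frac{r(\alpha+1/r)^n+r\kappa^{n-1}+\psi(\alpha)}{(r+1)^2}.
$$
This is $\pi_{a,2}$ when $\alpha\ge0$, that is, when $r\ge d/c$. It is $\pi_{b,3}$ when $\alpha<0$.

\item For $1\le r<1/d$ we have $a=c$, $b=d$, $\alpha=cr+c-1$ and $\beta=r-cr-c\ge0$, so
$$
p_u=1-\frac{(r^n+r^{1-n})(c^n+d^n)}{r+1}+\frac{(r-1)^n-\psi(\alpha)-\psi(\beta)}{(r+1)^2}.
$$
This is $p_{a,3}$ when $\alpha\ge0$ and $\pi_{a,4}$ when $\alpha<0$.
\end{itemize}

These identifications hold after three misprints in the arXiv version of \cite{ceyhan:2020} are corrected.
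\begin{itemize}
\item[(a)] In $p_{a,3}$, the term $-(r-1)^{n+1}$ should be $+(r-1)^{n+1}$.
The corresponding expression in \cite{ceyhan:2010} has the correct sign.
\item[(b)] In $\pi_{a,4}$, the term $\bigl((cr+c-r)/r\bigr)^n$ should be $r\bigl((r-cr-c)/r\bigr)^n$.
\item[(c)] In $\pi_{b,3}$, the term $(1-cr-c)^n$ should be multiplied by $(r-1)^{n-1}$.
\end{itemize}
The errors can be seen without Theorem \ref{thm:exact}.
The printed expressions in (a) and (b) do not vanish at $n=1$.
For (c), take $n=2$, $r=3/2$ and $c=3/10$.
The domination number is 2 iff there is no arc, which has probability
$2\int_0^{3/10}\frac23(1-x)\,dx=0.34$.
Formula \eqref{eqn:main} gives $0.34$, whereas the printed $\pi_{b,3}$ gives $0.345$.

\end{document}
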